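# Slow Convergence and Nonconvergence of the M5 Quasi-Newton Method with Unlimited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

De and Kumar combined the three-stage M5 scheme with L-BFGS and proved R-linear convergence for every fixed memory size. We determine what remains of this guarantee when all correction pairs are kept. We call the resulting method, with a fixed initial matrix, M5–BFGS. The objective is strongly convex with a Lipschitz gradient on all of $\mathbb R^n$, and $\kappa$ is its condition number.

If the objective is $C^2$, or if $\kappa<\kappa_*=(32+10\sqrt7)/27\approx2.165$, the error after $k$ iterations is $O(\exp(-ck^{1/5}))$. For a suitable initial matrix, the exponent $1/5$ is optimal already in the plane and for every $\kappa>1$. Thus M5–BFGS, unlike BFGS, need not converge linearly, and the linear rate of the limited-memory method cannot be made uniform in the memory size.

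The constant $\kappa_*$ is also optimal, for $n\ge3$ and a range of backtracking parameters that includes those used by De and Kumar. For every $\kappa>\kappa_*$ we construct an objective, necessarily not $C^2$, and an initial matrix for which the iterates converge to a nonstationary point.

**Keywords:** M5 method, BFGS, L-BFGS, worst-case complexity, lower bounds, global convergence

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ is $m_f$-strongly convex and $\nabla f$ is $L_f$-Lipschitz on $\mathbb R^n$. We denote this class by $\mathcal F(m_f,L_f)$, put $\kappa=L_f/m_f$, and write $f^*$ for the optimal value.

The BFGS method is well understood on this class. Powell [1] proved its global convergence on smooth convex functions. Byrd and Nocedal [2] proved R-linear convergence in the strongly convex case for a family of line searches that includes backtracking. Explicit linear rates for Armijo–Wolfe searches were given by Jin, Jiang and Mokhtari [3] and, without second derivatives, by Ding et al. [4]. These results allow any positive definite initial matrix.

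Several authors have combined quasi-Newton matrices with higher-order schemes for nonlinear equations [5, 6]. De and Kumar [7] use the fifth-order M5 scheme of Arroyo, Cordero and Torregrosa [8]. Their M5–LBFGS method applies one L-BFGS matrix in three stages and backtracks along the resulting curve. They prove $f(x_k)-f^*\le\theta^k(f(x_0)-f^*)$ with $\theta<1$ [7, Theorem 3.16], but their $\theta$ tends to one as the memory size $m$ grows.

This leads to two questions. Can the rate be made independent of $m$, as the theory of BFGS suggests? If not, how fast does the method converge when no pair is ever dropped?

The classical analysis does not answer them. It bounds the step size using the behaviour of the matrix along the search direction alone. The M5 stages also apply the matrix to other gradients, so a large eigenvalue can cause rejections even when the accepted steps look normal. The three stages can also cancel each other. We show that cancellation first becomes possible at

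$$\kappa_*:=\frac{32+10\sqrt7}{27},\qquad\text{the larger root of }27\kappa^2-64\kappa+12=0.\tag{2}$$

Our contributions are the following.

1. If $f\in C^2$ or $\kappa<\kappa_*$, then M5–BFGS converges at the rate $\exp(-ck^{1/5})$ from every starting point and initial matrix (Theorem 3.6).
2. For every $\kappa>1$ and all admissible backtracking parameters, planar examples with a suitable initial matrix show that $1/5$ cannot be increased, even for $C^2$ functions (Theorem 4.1).
3. For every $\kappa>\kappa_*$, the method can converge to a nonstationary point in $\mathbb R^3$. This uses a suitable initial matrix and parameters $\beta\le\frac12$, $c_d\le1$ (Theorem 5.1).
4. For M5–LBFGS with its standard scaling, any factor $\theta$ valid on a certain fixed class of smooth planar problems satisfies $1-\theta=O(m^{-4/5})$ (Corollary 6.3).

Both examples prescribe a trajectory and then fit an objective to it. This technique was used for BFGS by Dai [9] and Mascarenhas [10], and with disjoint bump functions in the strongly convex setting by Liu, Li and Wen [11]. Nonconvergence on strongly convex functions was recently shown for the DFP update [12]. The cancellation we use is a spurious fixed point, of the kind known for Runge–Kutta methods [13].

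Section 2 defines the method and Section 3 proves the upper bound. Sections 4 and 5 contain the examples. Section 6 derives complexity statements, Section 7 discusses their scope, and Section 8 concludes. Norms are Euclidean or spectral. The letters $c,C$ denote positive constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$.

## 2 Damped M5–BFGS method

### 2.1 The damped M5 step and the acceptance rule

Fix $c_1\in(0,1)$, $c_d\in(0,3)$ and $\beta\in(0,1)$. At iteration $k$, write $x=x_k$, $g=g_k=\nabla f(x_k)$ and $H=H_k$. For a trial value $\alpha$, put $T=\alpha H$ and $\tau=g^\top Tg$. Following [7], define

$$y=x-Tg,\qquad z=y-5T\nabla f(y),\qquad x+d=z-\tfrac15T\big(\nabla f(z)-16\nabla f(y)\big).\tag{3}$$

The trial is *acceptable* if

$$-g^\top d\ge c_d\tau\qquad\text{and}\qquad f(x+d)\le f(x)+c_1g^\top d.\tag{4}$$

The first acceptable value among $1,\beta,\beta^2,\dots$ is $\alpha_k$, and $x_{k+1}=x+d$ for that value. It exists because $d=-3\alpha Hg+O(\alpha^2)$. The method stops only if $g_k=0$, and all statements refer to iterations before this happens. The experiments in [7] use $c_1=c_d=10^{-4}$ and $\beta=\frac12$.

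### 2.2 The BFGS matrix

Let $H_0$ be symmetric positive definite. With $s_k=x_{k+1}-x_k$ and $r_k=g_{k+1}-g_k$, set

$$H_{k+1}=W_kH_kW_k^\top+\frac{s_ks_k^\top}{s_k^\top r_k},\qquad W_k=I-\frac{s_kr_k^\top}{s_k^\top r_k}.\tag{5}$$

Equations (3)–(5) define M5–BFGS. The method is invariant under linear changes of variables and positive scalings of $f$, if $H_0$ is transformed accordingly.

### 2.3 Three identities

Put $a=y-x$, $b=z-x$, $\hat a=\nabla f(y)-g$ and $\hat b=\nabla f(z)-g$. Then (3) becomes

$$a=-Tg,\qquad b=6a-5T\hat a,\qquad d=3a-\tfrac15T(9\hat a+\hat b).\tag{6}$$

Take inner products of $d$ with $g$ and with $\hat a$. The symmetry of $T$ and the relation $5T\hat a=6a-b$ give

$$-g^\top d=3\tau-\tfrac15a^\top(9\hat a+\hat b),\tag{7}$$

$$25\,\hat a^\top d=Q:=21\,\hat a^\top a+9\,\hat a^\top b-6\,\hat b^\top a+\hat b^\top b.\tag{8}$$

Note that $Q$ does not involve $T$.

## 3 Convergence analysis

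We first bound the stages of an acceptable trial, then show that $\|H_k\|=O(k)$, and finally deduce the rate.

**Assumption 3.1.** The function $f$ belongs to $\mathcal F(m_f,L_f)$, and either (i) $\kappa<\kappa_*$ or (ii) $f\in C^2(\mathbb R^n)$.

In case (i), the constants in this section depend only on $n,m_f,L_f,H_0,c_1,c_d,\beta$. In case (ii), they may also depend on $f$ and $x_0$.

### 3.1 The stages of an acceptable trial

**Lemma 3.2.** For any $f\in\mathcal F(m_f,L_f)$, every acceptable trial satisfies

$$\|a\|^2+\|b\|^2+\|d\|^2\le C\tau,\qquad -g^\top d\asymp\tau\asymp d^\top T^{-1}d,\tag{9}$$

with constants depending only on $m_f$, $L_f$ and $c_d$.

*Proof.* Let $\Delta=-g^\top d$. By (4) and strong convexity, $c_d\tau\le\Delta$ and $\frac{m_f}2\|d\|^2\le\Delta$. Since $\hat a^\top a\ge0$, identity (8) gives

$$m_f\|b\|^2\le\hat b^\top b\le L_f\|a\|\,(25\|d\|+15\|b\|).$$

Hence $\|b\|\le C(\|a\|+\|d\|)$. The Cauchy–Schwarz inequality now yields

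$$m_f^2\|a\|^4\le(\hat a^\top Tg)^2\le\tau\,\hat a^\top T\hat a=\tfrac{\tau}{5}\,\hat a^\top(6a-b)\le C\tau\|a\|(\|a\|+\|d\|).$$

Therefore $\|a\|^2+\|b\|^2\le C\Delta$. By (6),

$$d^\top T^{-1}d=3\Delta-\tfrac15d^\top(9\hat a+\hat b)\le C\Delta.$$

Finally, $c_d^2\tau^2\le\Delta^2\le\tau\,d^\top T^{-1}d\le C\tau\Delta$. These inequalities imply (9). □

**Lemma 3.3 (No cancellation).** Under Assumption 3.1, the accepted trials satisfy

$$\|a_k\|\le C\|s_k\|.\tag{10}$$

*Proof.* By (8), it suffices to show $Q\ge c\|a\|^2$. For a quadratic with Hessian $G\succeq\mu I$, $\mu>0$, we have

$$Q=21a^\top Ga+3a^\top Gb+b^\top Gb\ge\tfrac\mu2(\|a\|^2+\|b\|^2).$$

*Case (ii).* Since $f$ is bounded below, (4) gives $\tau_k\to0$. Thus $a_k,b_k\to0$ by Lemma 3.2. The Hessian is uniformly continuous near the compact initial level set. Hence $Q$ differs from the expression above, with $G=\nabla^2f(x_k)$, by $o(\|a_k\|^2+\|b_k\|^2)$. This proves (10) for large $k$. The remaining indices are finite in number and have $s_k\ne0$.

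*Case (i).* For small $\epsilon>0$ we can write $f=\frac\epsilon2\|x\|^2+(m_f-\epsilon)\tilde f$ with $\tilde f\in\mathcal F(1,\kappa_*)$. For fixed points $x,y,z$, the quantity $Q$ is linear in $f$. It is therefore enough to prove $Q\ge0$ for $\tilde f$.

For this function put $P=\kappa_*a-\hat a$ and $R=\hat b-b$. Cocoercivity [14, Theorem 2.1.5], applied to $\tilde f-\frac12\|x\|^2$, gives

$$\|P\|^2\le(\kappa_*-1)P^\top a,\qquad \|R\|^2\le(\kappa_*-1)R^\top b.$$

Let $\nu=(9\kappa_*-6)/2\approx6.743$ and $w=b+\nu a$. By (2), $\nu^2=21\kappa_*$, and expansion gives

$$Q=\|w\|^2+(9\nu-21)P^\top a-9P^\top w+\Big(1+\frac6\nu\Big)R^\top b-\frac6\nu R^\top w.$$

We have $9\nu-21\ge27(\kappa_*-1)$, $1+6/\nu\ge\kappa_*-1$ and $6/\nu\le1$. Consequently,

$$Q\ge\|w\|^2+\big(27\|P\|^2-9\|P\|\|w\|\big)+\big(\|R\|^2-\|R\|\|w\|\big)\ge\big(1-\tfrac34-\tfrac14\big)\|w\|^2=0.\qquad\square$$

### 3.2 Bounds on the BFGS matrices

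Define

$$S_k=H_k-\frac{H_kg_kg_k^\top H_k}{g_k^\top H_kg_k},\qquad \lambda_k=1+\frac{\|s_k\|^2}{s_k^\top H_k^{-1}s_k}.$$

Let $h_i(k)$ and $\bar h_i(k)$ be the $i$th largest eigenvalues of $I+H_k$ and $I+S_k$, respectively. Put $h_{n+1}(k)=1$.

**Lemma 3.4 (One update).** Under Assumption 3.1, there is $C_0\ge1$ such that, for $1\le q\le n$:

(a) $\bar h_q(k)\le h_q(k)$ and $h_q(k+1)\le C_0\bar h_q(k)$;

(b) $\bar h_q(k+1)\le\bar h_q(k)+C_0\lambda_k$;

(c) $\displaystyle\prod_{i\le q}\frac{h_i(k+1)}{h_i(k)}\le C_0\,\frac{h_{q+1}(k)}{\lambda_k}$.

*Proof.* Omit the index $k$, use $+$ for $k+1$, and put $G=g^\top Hg$. For every vector $p$,

$$(I-pg^\top)H(I-gp^\top)=S+vv^\top,\qquad v=\sqrt G\,(p-Hg/G).\tag{11}$$

Take $p=s/g^\top s$ and $P=I-pg^\top$. Lemma 3.2 gives $|g^\top s|\asymp\tau$ and $s^\top H^{-1}s\asymp\alpha\tau=\tau^2/G$. Since $Hg/G=-a/\tau$, these estimates and (10) imply

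$$\|v\|^2\le CG\|s\|^2/\tau^2\le C\lambda,\qquad v^\top H^{-1}v=G\,p^\top H^{-1}p-1\le C.$$

Also $g^\top v=0$, so $v=SH^{-1}v$. The Cauchy–Schwarz inequality for $S$ then gives $vv^\top\preceq(v^\top H^{-1}v)S\preceq CS$.

(a) The first inequality follows from $S\preceq H$. Since $Ws=0$, we have $WP=W$, and therefore

$$H_+\preceq W(S+vv^\top)W^\top+I/m_f\preceq C\,WSW^\top+I/m_f.$$

The second inequality follows because $\|W\|\le1+\kappa$.

(b) Put $P'=I-pg_+^\top$. Then $P'W=P$ and $P's=-(r^\top s)p$. Apply (11) at iteration $k+1$ with the same $p$:

$$S_+\preceq P'H_+P'^\top=S+vv^\top+(r^\top s)\,pp^\top.$$

The last term has norm at most $L_f\|s\|^4/(g^\top s)^2\le4L_f/m_f^2$. This proves (b).

(c) Let $\Lambda=h_{q+1}(k)\ge1$, $N=\Lambda I+H$ and $e=s/\|s\|$. Every vector $w$ satisfies $\|w\|\le\|W^\top w\|+\kappa|e^\top w|$. Hence $I\preceq C(WW^\top+ee^\top)$, and

$$\Lambda I+H_+\preceq C\,(WNW^\top+\Lambda ee^\top).$$

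The matrix in parentheses is a BFGS update of $N$, with $r$ rescaled. By the BFGS determinant formula, its determinant is $\Lambda(e^\top N^{-1}e)\det N$. Since $N\succeq I$ and $N\succeq H$, we have $e^\top N^{-1}e\le2/\lambda$. Part (c) now follows from

$$\det N\le2^n\Lambda^{n-q}\prod_{i\le q}h_i(k),\qquad \det(\Lambda I+H_+)\ge\Lambda^{n-q}\prod_{i\le q}h_i(k+1).\qquad\square$$

By (b), a large increase of an eigenvalue of $S_k$ requires a large $\lambda_k$. By (c), a large $\lambda_k$ forces some eigenvalue of $H_k$ to fall. The next proof balances these effects.

**Proposition 3.5 (Linear growth).** Under Assumption 3.1, $\|H_N\|\le C(N+1)$ for all $N$.

*Proof.* Let $N\ge1$. All sums over $k$ run over $0\le k<N$. Put $E=8C_0$, and say that $q$ *drops at* $k$ if $h_q(k+1)\le h_q(k)/E$. Define

$$U_q=\sum_{q\text{ drops at }k}h_q(k),\qquad V_q=\sum_{\text{other }k}\min\{\lambda_k,h_q(k)\},\qquad Z_q=U_q+V_q,$$

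and $Z_{n+1}=N$. Then $Z_q\ge\sum_k\min\{\lambda_k,h_q(k)\}\ge N$ for $q\le n+1$.

By Lemma 3.4(a),(b), the total upward variation of $\bar h_q$ is at most $U_q/E+C_0V_q$. Its total downward variation $D_q$ is therefore at most $U_q/E+C_0V_q+h_1(0)$. If $q$ drops at $k\ge1$, part (a) gives

$$\bar h_q(k-1)-\bar h_q(k+1)\ge h_q(k)\Big(\frac1{C_0}-\frac1E\Big)\ge\frac{h_q(k)}{2C_0}.$$

The left-hand sides sum to at most $2D_q$. Thus $U_q\le h_1(0)+4C_0D_q\le\frac12U_q+C(V_q+1)$, and

$$U_q\le C(V_q+1).\tag{12}$$

Next fix $\epsilon\in(0,1)$ and put $R=C_0(E/\epsilon)^n$. Suppose that $q$ does not drop at $k$.

If $\lambda_k\le Rh_{q+1}(k)$, then $\lambda_k\le R\min\{\lambda_k,h_{q+1}(k)\}$. Otherwise, Lemma 3.4(c) provides $i\le q$ with $h_i(k+1)\le(\epsilon/E)h_i(k)$. This index drops at $k$, so $i<q$, and

$$h_q(k)<Eh_q(k+1)\le Eh_i(k+1)\le\epsilon h_i(k).$$

Summing over both cases gives $V_q\le RZ_{q+1}+\epsilon\sum_{i<q}U_i$. With (12), we obtain

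$$Z_q\le C_\epsilon Z_{q+1}+C_1\epsilon\sum_{i<q}Z_i,\tag{13}$$

where $C_1$ does not depend on $\epsilon$.

We claim that $\sum_{i<q}Z_i\le A_qZ_q$, with $A_q$ independent of $N$. This is trivial for $q=1$. Given it for $q$, choose $\epsilon$ with $C_1\epsilon A_q\le\frac12$. Then (13) gives $Z_q\le2C_\epsilon Z_{q+1}$, which proves the claim for $q+1$.

Taking $q=n+1$ gives $Z_1\le CN$. Hence $\bar h_1(N-1)\le h_1(0)+C_0Z_1\le CN$, and Lemma 3.4(a) completes the proof. □

### 3.3 The convergence rate

**Theorem 3.6.** Under Assumption 3.1, for every $x_0$ and every $H_0\succ0$ there is $c>0$ such that

$$f(x_k)-f^*\le\exp(-ck^{1/5})\,(f(x_0)-f^*)\qquad\text{for all }k.$$

In case (i), $c$ can be chosen uniformly over $x_0$ and $f\in\mathcal F(m_f,L_f)$.

*Proof.* We use [2, Theorem 2.1]. It applies to any BFGS sequence whose pairs satisfy $s_j^\top r_j\ge m_f\|s_j\|^2$ and $\|r_j\|^2\le L_fs_j^\top r_j$, however the steps are generated. It states that at least half of the indices $j<k$ satisfy

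$$s_j^\top H_j^{-1}s_j\ge c\|s_j\|^2,\qquad \|H_j^{-1}s_j\|\le C\|s_j\|,\tag{14}$$

with constants depending only on $m_f$, $L_f$ and $H_0$.

Fix such an index and put $G=g_j^\top H_jg_j$. By (9) and (14), $\|s_j\|\le C\alpha_j\sqrt G$. Thus (10) gives $\|H_jg_j\|\le C\sqrt G$. By (6),

$$3g_j=-H_j^{-1}s_j/\alpha_j-\tfrac15(9\hat a_j+\hat b_j),$$

so (9) and (14) also give $\|g_j\|\le C\sqrt G$.

Now consider any trial value $\alpha\le1$ at this iteration, and put $\Lambda=1+\alpha\|H_j\|$. Then $\|a\|^2\le C\alpha\tau$. By (6), $\|b\|\le C\Lambda\|a\|$ and $\|d\|\le C\Lambda^2\|a\|$. Using (7), we find

$$-g_j^\top d=(3+O(\alpha\Lambda))\,\tau,\qquad \|d\|^2\le C\alpha\Lambda^4\tau.$$

Since $f(x_j+d)\le f(x_j)+g_j^\top d+\frac{L_f}2\|d\|^2$, both tests in (4) hold when $\alpha\Lambda^4$ is small enough. Proposition 3.5 gives $\alpha\Lambda^4\le C\alpha+C\alpha^5(j+1)^4$. Hence $\alpha_j\ge c(j+1)^{-4/5}$, and

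$$f(x_j)-f(x_{j+1})\ge c_1c_d\alpha_jG\ge ck^{-4/5}\|g_j\|^2\ge ck^{-4/5}(f(x_j)-f^*).$$

This holds for at least $k/2$ indices, and $f$ decreases at all the others. □

## 4 An example of slow convergence

**Theorem 4.1.** Let $c_1,c_d,\beta$ be as in Section 2.1 and let $\bar\kappa>1$. Each of the following holds for some $f\in\mathcal F(m_f,L_f)$ on $\mathbb R^2$ with $\kappa<\bar\kappa$, some nonoptimal $x_0$ and some $H_0\succ0$.

(a) For some $C$ and all $k$, $\;f(x_k)-f^*\ge\exp(-Ck^{1/5})(f(x_0)-f^*)$.

(b) For a prescribed sequence $\omega_k\to\infty$, the function $f$ is $C^2$ and $f(x_k)-f^*\ge\exp(-\omega_kk^{1/5})$ for all large $k$.

The iterates will zigzag along an axis while their gradients stay parallel to it. Every turn enlarges the transverse eigenvalue of $H_k$, which forces smaller and smaller damping values.

*Proof.* Write $x=(t,u)$. The construction has two small parameters, $\bar\alpha_0$, which is a power of $\beta$, and $\bar\sigma_0$. Constants depend only on $c_1,c_d,\beta$. The symbol $o(1)$ refers to $\bar\alpha_0+\bar\sigma_0\to0$, uniformly in $k$.

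**Step 1: The trajectory.** Choose $\zeta\in\{\beta,\beta^2\}$ with $1/\zeta-\frac13\notin\mathbb Z$. This is possible because $(i+\frac13)^2-\frac13$ is never an integer for $i\in\mathbb Z$. Take any sequence with $\bar\sigma_j/2\le\bar\sigma_{j+1}\le\bar\sigma_j$, and put

$$\bar\alpha_j=\bar\alpha_0\zeta^j,\qquad \Theta_j=\bar\sigma_j^{-1}\bar\alpha_j^{-5/4},\qquad N_j=\lceil3\Theta_{j+1}/\bar\sigma_j^2\rceil.$$

Divide the iterations into consecutive blocks of lengths $N_0,N_1,\dots$. For $k$ in block $j$, set $\alpha_k=\bar\alpha_j$ and $\sigma_k=\bar\sigma_j$. Starting from $t_0=1$, define

$$t_{k+1}=(1-\alpha_k)^3t_k,\quad \ell_k=\alpha_kt_k,\quad u_k=(-1)^k\sigma_k\ell_k,\quad x_k=(t_k,u_k),\quad g_k=(t_k,0).$$

Let $\pi_0=-\sigma_0$, $\pi_{k+1}=(u_{k+1}-u_k)/(t_{k+1}-t_k)$ and $p_k=(1,\pi_k)$. Then

$$\sigma_k/3\le(-1)^k\pi_{k+1}\le(\tfrac23+o(1))\sigma_k,\qquad \sigma_k/3\le(-1)^{k+1}\pi_k\le2\sigma_k.\tag{15}$$

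Take $H_0=\Theta_0e_2e_2^\top+p_0p_0^\top$. Since $W_k=I-p_{k+1}e_1^\top$, formula (5) gives

$$H_k=K_ke_2e_2^\top+p_kp_k^\top,\qquad K_{k+1}=K_k+(\pi_{k+1}-\pi_k)^2\ge K_k+\sigma_k^2/3.$$

By the choice of $N_j$,

$$K_k\ge\sigma_k^{-1}\alpha_k^{-5/4}.\tag{16}$$

The first stage for a trial value $\alpha$ is $y=x_k-\alpha t_kp_k$. By (15), its second coordinate has modulus

$$|y_2|=\sigma_k\ell_k+\alpha t_k|\pi_k|.\tag{17}$$

**Step 2: Bumps.** Put $t_k^y=(1-\alpha_k)t_k$ and $t_k^z=(1-5\alpha_k)t_k^y$. We claim that $|t_k^z-t_i^y|\ge c\ell_k$ for all $i>k$.

If $\alpha_{k+1}=\alpha_k$, then $t_k^z=t_{k+2}+o(\ell_k)$, and the claim follows. Otherwise a new block starts at $k+1$. Measure distances downward from $t_{k+1}$ in units of $3\ell_{k+1}$. Then $t_k^z$ lies at $1/\zeta+o(1)$, while the nearby $t_i^y$ lie within $o(1)$ of $\mathbb Z+\frac13$. The choice of $\zeta$ proves the claim.

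We can therefore fix $c_0\in(0,\frac14]$ such that the radii $\rho_k=c_0\ell_k$ have two properties. The intervals of radius $\rho_k$ about $t_k$ and $t_k^y$, for $k\ge0$, are pairwise disjoint. The interval of radius $\rho_k$ about $t_k^z$ meets none of the intervals about the $t_i^y$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one on $[-\frac12,\frac12]$. The *bump* with centre $\bar t$, radius $\rho$ and slope $w\in\mathbb R^2$ is

$$\Psi(t,u)=\chi\big((t-\bar t)/\rho\big)\,\chi(u/\rho)\,\big(w_1(t-\bar t)+w_2u\big).$$

Its gradient is $w$ where $|t-\bar t|,|u|\le\rho/2$. Moreover,

$$\|\nabla\Psi\|\le C\|w\|,\qquad \|\nabla^2\Psi\|\le C\|w\|/\rho,\qquad |\partial_u\Psi|\le|w_2|\ \text{ where }|u|\le\rho/2.\tag{18}$$

Let $F$ be $\frac12\|x\|^2$ plus, for every $k$, the bump with centre $t_k$, radius $\rho_k$ and slope $(0,-u_k)$. Then $\nabla F(x_k)=g_k$. The map $E(x)=\nabla F(x)-x$ satisfies $\|E\|\le C\sigma_k\ell_k$ on the half-plane $t\le t_k$.

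**Step 3: The value $\alpha_k$ produces $x_{k+1}$.** Let $T=\alpha_kH_k$ and $y_k=x_k-\ell_kp_k$. We look for a gradient $(t_k^y,0)+\epsilon_k$ at $y_k$ such that (3), with the gradient at $z$ taken from $F$, ends at $x_{k+1}$.

The second stage is $z=\bar z-5T\epsilon_k$, where $\bar z=y_k-5\alpha_kt_k^yp_k=(t_k^z,O(\sigma_k\ell_k))$. Substitution in (3) gives

$$d=(t_{k+1}-t_k)p_k-\tfrac15T\big[(9I-5T)\epsilon_k+\bar z_2e_2+E(z)\big].$$

Thus $d=(t_{k+1}-t_k)p_{k+1}$ exactly when $v:=(5T-9I)\epsilon_k$ solves

$$v=5(t_{k+1}-t_k)(\pi_{k+1}-\pi_k)\,T^{-1}e_2+\bar z_2e_2+E\big(\bar z-5T(5T-9I)^{-1}v\big).\tag{19}$$

One eigenvalue of $T$ is at most $\alpha_k\le1$, and the other is at least $\alpha_kK_k\ge3$. Hence $(5T-9I)^{-1}$ and $T(5T-9I)^{-1}$ have norm at most one. Also $T^{-1}e_2=(-\pi_k,1)/(\alpha_kK_k)$.

It follows that the right side of (19) is continuous and has norm at most $C\sigma_k\ell_k$ on the ball $\|v\|\le\rho_k/5$. For small $\bar\sigma_0$ it maps this ball into itself, so Brouwer's theorem gives a solution. This solution satisfies $\|\epsilon_k\|+\|T\epsilon_k\|\le C\sigma_k\ell_k$. Since $\alpha_kK_k$ is large by (16), the second coordinate of $\epsilon_k$ is $o(\sigma_k\ell_k)$.

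Define $f$ by adding to $F$, for every $k$, the bump with centre $t_k^y$, radius $\rho_k$ and slope $\epsilon_k-(0,(y_k)_2)$. By Step 2, this gives the required gradient at $y_k$ and changes nothing at the points $x_k$ and $z$.

All bumps have disjoint supports, which accumulate only at the origin. On those with index $k$ we have $\|\nabla^2f-I\|\le C\sigma_k$ and $\|\nabla f(x)-x\|=O(\sigma_k\ell_k)$. Hence $f\in\mathcal F(1-C\bar\sigma_0,1+C\bar\sigma_0)$, with minimizer $0$. If $\sigma_k\to0$, then $f\in C^2$, with $\nabla^2f(0)=I$.

For the value $\alpha_k$ we have $\tau=\alpha_kt_k^2$, $-g_k^\top s_k=(3+o(1))\tau$ and $\|s_k\|^2=o(\tau)$. It is therefore acceptable.

**Step 4: Larger values are rejected.** Let $\alpha_k/\beta\le\alpha\le1$. We first show that

$$|\hat a_2|=|\partial_uf(y)|\ge c|y_2|\ge c\sigma_k\alpha t_k.\tag{20}$$

This is clear if $y$ lies in no bump. Otherwise $y$ lies in the bump at $t_k^y$ or in a bump with index $i>k$, and it suffices to prove $|\partial_u\Psi(y)|\le(1-c)|y_2|$.

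If $|y_2|$ exceeds half the radius of the bump, (18) gives $\|\nabla\Psi(y)\|\le C\bar\sigma_0|y_2|$. If not, then $|\partial_u\Psi(y)|\le|w_2|$, and there are two cases.

- For the bump at $t_k^y$, we have $|w_2|=(1+o(1))|(y_k)_2|$. By (15) and (17), $|y_2|\ge\big(1+\frac14(1/\beta-1)\big)|(y_k)_2|$.
- For a bump with index $i>k$, (15) gives $|w_2|\le(\frac53+o(1))\sigma_k\ell_k$. Reaching this bump requires $\alpha t_k\ge t_k-t_{k+1}-\rho_{k+1}\ge\frac52\ell_k$. By (17), $|y_2|\ge\frac{11}6\sigma_k\ell_k$.

This proves (20).

Suppose now that $\alpha$ is acceptable. Lemma 3.2 gives $\|\hat a\|,\|\hat b\|,\|d\|\le C\sqrt\alpha\,t_k$. Put $\Lambda=\alpha K_k\ge\sigma_k^{-1}\alpha_k^{-1/4}$. By (6),

$$b=-5\Lambda\hat a_2e_2+O(\alpha t_k),\qquad d_2=-\tfrac15\Lambda(9\hat a_2+\hat b_2)+O(\alpha t_k).$$

By (20), $\alpha t_k=o(\Lambda|\hat a_2|)$. Also $\hat b=b+O(\bar\sigma_0\|b\|)$. Hence

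$$|d_2|=(1+o(1))\Lambda^2|\hat a_2|\ge c\Lambda^2\sigma_k\alpha t_k\ge c\sigma_k^{-1}\sqrt\alpha\,t_k.$$

For small $\bar\sigma_0$, this contradicts the bound on $\|d\|$. The method therefore follows the prescribed trajectory.

**Step 5: The rate.** If $k$ lies in block $j\ge1$, then $k\ge N_{j-1}\ge\bar\alpha_j^{-5/4}$, and

$$\log(1/t_k)\le4\sum_{i\le j}N_i\bar\alpha_i\le C\bar\sigma_j^{-3}\bar\alpha_j^{-1/4}\le C\bar\sigma_j^{-3}k^{1/5}.$$

Moreover, $f(x_k)-f^*\ge t_k^2/4$. For (a), keep $\bar\sigma_j$ constant and enlarge the constant in the theorem to cover block $0$. For (b), let $\bar\sigma_j\to0$ so slowly that $\bar\sigma_j^{3}\inf\{\omega_k:k\ge\bar\alpha_j^{-5/4}\}\to\infty$. □

## 5 An example of nonconvergence

**Theorem 5.1.** Let $c_1\in(0,1)$, $c_d\in(0,1]$, $\beta\in(0,\frac12]$ and $\bar\kappa>\kappa_*$. There are $f\in\mathcal F(m_f,L_f)$ on $\mathbb R^3$ with $\kappa<\bar\kappa$, a point $x_0$ and a matrix $H_0\succ0$ for which M5–BFGS converges to a point with nonzero gradient.

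### 5.1 Cancellation in one variable

Let $\phi(u)=\frac12\kappa_*u^2$ for $u\le0$ and $\phi(u)=\frac12u^2$ for $u\ge0$. Put $T_*=\sqrt{3/\kappa_*}\approx1.177$. By (2),

$$\kappa_*T^2-\tfrac15(9\kappa_*+6)T+3=\kappa_*(T-T_*)^2.$$

Apply (6) to $\eta u+\phi(u)$ at $u=0$, where $\eta>0$, $T=\lambda T_*$ and $\lambda\ge1$. We obtain

$$a=-T\eta,\quad \hat a=\kappa_*a,\quad b=\hat b=T(5\kappa_*T-6)\eta>0,\quad d=-3T_*\lambda(\lambda-1)^2\eta.\tag{21}$$

Thus the stages cancel at $\lambda=1$, while the step overshoots for $\lambda\ge2$.

We use two coordinates with this profile. One is held at $\lambda=1$ and forces a small damping value. Meanwhile the matrix grows in the other, until that coordinate can take over at a smaller damping value.

### 5.2 Proof of Theorem 5.1

Write $x=(t,u)\in\mathbb R\times\mathbb R^2$, with basis $e_0,e_1,e_2$, and identify $u$ with $(0,u)$. We first fix a small $\sigma>0$ and then a sufficiently small power $\alpha_0$ of $\beta$. Constants depend only on $c_1,c_d,\beta$, and $o(1)$ refers to $\alpha_0\to0$.

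**Step 1: Auxiliary sequences.** We choose numbers $\alpha_k$ and vectors $\pi_k,\eta_k\in\mathbb R^2$. Starting from $\xi_0=1$ and $\Sigma_0=\alpha_0^{-1}\operatorname{diag}(T_*,\beta T_*)$, they determine

$$\xi_{k+1}=(1-3\alpha_k)\xi_k,\qquad F_k=I+\frac{\pi_{k+1}(\eta_{k+1}-\eta_k)^\top}{\xi_k},\qquad \Sigma_{k+1}=F_k\Sigma_kF_k^\top+\sigma^2e_je_j^\top.\tag{22}$$

The iterations are divided into *phases*. Within a phase, $\alpha_k=\alpha$ is constant, one index $i\in\{1,2\}$ is *held*, and the other index $j$ is *growing*. The first phase has $\alpha=\alpha_0$ and $i=1$. Put $\varepsilon=\alpha^{7/8}$ and $M=\lfloor\alpha^{-1/4}/8\rfloor$.

A phase consists of pairs $(k,k+1)$ with $k$ even. For its $l$th pair, set

$$\pi_k=0,\quad \pi_{k+1}=(-1)^l\sigma e_j,\quad \eta_k=\bar\eta_ke_i,\quad \eta_{k+1}=\bar\eta_{k+1}e_i+(-1)^l\varepsilon e_j.$$

With $l'=l\bmod M$, the numbers $\bar\eta_k,\bar\eta_{k+1}$ are

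$$\alpha^{1/2}+2l'\alpha^{3/4}\qquad\text{and}\qquad\alpha^{1/2}+(2l'+1)\alpha^{3/4},$$

in the order that makes $(F_k)_{ji}(\Sigma_k)_{12}\le0$. Both lie in $[\alpha^{1/2},\frac54\alpha^{1/2}]$.

The phase ends after the first pair that yields $\beta\alpha\Sigma_{jj}\ge T_*$. The next phase uses $\beta\alpha$ and interchanges $i$ and $j$.

We claim that, throughout every phase,

$$\xi_k=1-o(1),\qquad \alpha\Sigma_{ii}=T_*+O(\varepsilon),\qquad \alpha\Sigma_{jj}\asymp1,\qquad |\Sigma_{12}|\le\alpha^{-1/2}.\tag{23}$$

We argue by induction. For odd $k$, $F_k=I$. For even $k$, only row $j$ differs from the identity, with $F_{jj}=1+\sigma\varepsilon/\xi_k$ and $F_{ji}=\pm\sigma\alpha^{3/4}/\xi_k$. Hence $\Sigma_{ii}$ is constant within the phase.

For even $k$, the change in $\Sigma_{12}$ is $(\sigma/\xi_k)(\varepsilon\Sigma_{12}\pm\alpha^{3/4}\Sigma_{ii})$. Its second term dominates, has sign opposite to $\Sigma_{12}$, and is $o(\alpha^{-1/2})$. The bound on $\Sigma_{12}$ is therefore preserved.

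Each pair multiplies $\Sigma_{jj}$ by $1+(2+o(1))\sigma\varepsilon$, because the remaining terms in (22) are $O(1)=o(\sigma\varepsilon\Sigma_{jj})$. Thus $\alpha\Sigma_{jj}$ rises from $\beta T_*+O(\varepsilon)$ to $T_*/\beta+O(\varepsilon)$, which starts the next phase correctly. This takes $\asymp1/(\sigma\varepsilon)$ iterations, so the damping values of the phase sum to $\asymp\alpha^{1/8}/\sigma$. Summing over phases gives $\sum_k\alpha_k=o(1)$, and completes the proof of (23).

**Step 2: The trajectory.** Put $\delta_k=\sum_{l\ge k}(\eta_l-\eta_{l+1})/\xi_l$. Since $1/\xi_l$ is monotone and bounded, summation by parts shows that the series converges and $\delta_k=O(\alpha_k^{1/2})$. Define the $3\times2$ matrix $J_k$ by $J_kv=(\delta_k^\top v,v)$, and set

$$q_k=(1,-\delta_k),\qquad p_k=e_0+J_k\pi_k,\qquad H_k=J_k\Sigma_kJ_k^\top+p_kp_k^\top,$$

$$g_k=\xi_kq_k+\eta_k,\qquad s_k=-3\alpha_k\xi_kp_{k+1},\qquad x_k=(t_k,u_k)=-\sum_{l\ge k}s_l.$$

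Then $x_k\to0$, while $g_k\to(\lim\xi_k)e_0\ne0$.

We check (5). We have $q_k^\top J_k=0$ and $q_k^\top p_k=1$, so $H_k\succ0$. The definition of $\delta_k$ gives $g_k=\xi_kq_{k+1}+\eta_{k+1}$. Hence $r_k=-3\alpha_k\xi_kq_{k+1}$ and $W_k=I-p_{k+1}q_{k+1}^\top$. Direct multiplication gives

$$W_kJ_k=J_{k+1}F_k,\qquad W_kp_k=J_{k+1}(F_k\pi_k-\pi_{k+1})=\pm\sigma J_{k+1}e_j.$$

Thus (22) is exactly the BFGS update.

The nonzero $\pi_k$ alternate in sign within each phase, and $\alpha_k\xi_k$ decreases. Therefore

$$\|u_k\|\le6\sigma\alpha_k,\qquad t_k-t_{k+1}=(3+o(1))\alpha_k.\tag{24}$$

**Step 3: The stages.** Fix $k$ and put $T=\alpha H_k$. We have $J_k^\top g_k=\eta_k$ and $p_k^\top g_k=\xi_k+O(\varepsilon)$. By (23), $\|T\|\le C$ and

$$Tg_k=T_*\bar\eta_ke_i+O(\varepsilon),\qquad Te_i=T_*e_i+O(\alpha^{1/2}),\qquad \tau=\alpha+T_*\bar\eta_k^2+o(\alpha).\tag{25}$$

Define

$$a_k=-Tg_k,\quad \hat a_k=-\kappa_*T_*\bar\eta_ke_i,\quad b_k=6a_k-5T\hat a_k,\quad \hat b_k=-9\hat a_k-5(3g_k+T^{-1}s_k).$$

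Prescribe the gradients $g_k$, $g_k+\hat a_k$ and $g_k+\hat b_k$ at $x_k$, $y_k=x_k+a_k$ and $z_k=x_k+b_k$, respectively. By (6), these data give $d=s_k$.

To estimate $\hat b_k$, let $v=H_k^{-1}p_{k+1}$. Multiplying $H_kv=p_{k+1}$ by $q_k^\top$ gives

$$p_k^\top v=1+(\delta_{k+1}-\delta_k)^\top\pi_{k+1}=1+O(\varepsilon).$$

The last two rows of the same equation give $\Sigma_kJ_k^\top v=O(1)$, so $J_k^\top v=O(\alpha)$. Hence $v=q_k+O(\varepsilon)$ and $3g_k+T^{-1}s_k=3\bar\eta_ke_i+O(\varepsilon)$.

Since $9\kappa_*T_*-15=T_*(5\kappa_*T_*-6)$, the vectors $a_k,\hat a_k,b_k,\hat b_k$ equal $e_i$ times their values in (21), for $\lambda=1$ and $\eta=\bar\eta_k$, up to $O(\varepsilon)$.

**Step 4: The objective.** Let $X$ consist of all the points $x_k,y_k,z_k$. Let $\iota(w)$ be the distance from one of these points to all the others. We claim

$$\iota(x_k)\ge\alpha_k,\qquad \iota(y_k),\,\iota(z_k)\ge c\alpha_k^{3/4}.\tag{26}$$

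The iterates are separated from each other by (24). In the held coordinate, $y_k$ and $z_k$ have opposite signs and size $\asymp\alpha^{1/2}$. That coordinate is $O(\varepsilon)$ at the iterates of the phase and at all points of the adjacent phases.

Two first stages of one phase, or two second stages, differ by at least $c\alpha^{3/4}$ in the held coordinate unless they have the same $\bar\eta$. In that case they are at least $M$ iterations apart, and differ by at least $c\alpha^{3/4}$ in $t$. Points of nonadjacent phases are separated in $t$ by an entire phase, up to errors of lower order. This proves (26).

Let $f_0(t,u)=\frac12t^2+\phi(u_1)+\phi(u_2)$, where $u_1,u_2$ here denote coordinates. Then $f_0\in\mathcal F(1,\kappa_*)$. For $w\in X$, let $\psi(w)$ be the prescribed gradient minus $\nabla f_0(w)$.

Let $R=(R_t,R_u):\mathbb R\to\mathbb R^3$ interpolate $R(t_k)=g_k-t_ke_0$ linearly, and extend it continuously by constants outside $(0,t_0]$. On $[t_{k+1},t_k]$ its slope is $O(\|\delta_{k+1}\|)=O(\alpha_k^{1/2})$. By (24) and Step 3,

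$$\psi(x_k)=R(t_k)+O(\sigma\alpha_k),\qquad \psi(y_k),\,\psi(z_k)=R(t_k)+O(\alpha_k^{7/8}).$$

Together with (26), this shows that

$$\|\psi(w)-R(t)\|\le C\sigma\,\iota(w)\qquad\text{for }w=(t,u)\in X.\tag{27}$$

Set $\Phi(t,u)=\int_0^tR_t+R_u(t)^\top u$. We claim that, for $w,w'\in X$,

$$\|\psi(w')-\psi(w)\|\le C\sigma\|w'-w\|,\qquad |\Phi(w')-\Phi(w)-\psi(w)^\top(w'-w)|\le C\sigma\|w'-w\|^2.\tag{28}$$

The first inequality follows from (27), since $R$ is $\sigma$-Lipschitz. In the second, (27) lets us replace $\psi(w)$ by $R(t)$. The expression then becomes

$$\int_t^{t'}\big(R_t-R_t(t)\big)+\big(R_u(t')-R_u(t)\big)^\top u'.$$

The integral is at most $\sigma|t'-t|^2$ in modulus. The last term is at most $\sigma\|w'-w\|^2$ if $\|u'\|\le\|w'-w\|$.

In the remaining case, for $w\ne w'$, (24) and (26) show that $w'$ is $y_k$ or $z_k$ for some $k$, and $\|w'-w\|=O(\alpha_k^{1/2})$. This is much shorter than a phase, so $R$ has slope $O(\alpha_k^{1/2})$ between $t$ and $t'$. By (26), the last term is $O(\alpha_k\|w'-w\|)=O(\alpha_k^{1/4}\|w'-w\|^2)$. This proves (28).

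By the Whitney–Glaeser extension theorem [15, 16], data satisfying (28) on any subset of $\mathbb R^3$ extend to a $C^1$ function $E$ on $\mathbb R^3$ such that $E=\Phi$ and $\nabla E=\psi$ on that set, and $\nabla E$ is $C\sigma$-Lipschitz. Put $f=f_0+E$. Then $f\in\mathcal F(1-C\sigma,\kappa_*+C\sigma)$, and $f$ has all the prescribed gradients.

**Step 5: The backtracking.** For the trial value $\alpha$, we have $-g_k^\top s_k=(3+o(1))\alpha$ and $\|s_k\|^2=o(\alpha)$. By (25), $\tau\le2.9\alpha$. Since $c_d\le1$, this value is acceptable.

Every larger trial value is $\lambda\alpha$ with $\lambda\ge2$. Suppose one is acceptable. Its first stage has $\|a\|^2\asymp\lambda^2\alpha$, while $\tau\asymp\lambda\alpha$. Lemma 3.2 therefore gives $\lambda\le C$.

Since $\nabla E$ is $C\sigma$-Lipschitz, (24) and (25) show that $a,\hat a,b,\hat b,d$ equal $e_i$ times their values in (21), up to $O(\sigma\bar\eta_k)$. Put

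$$D=3T_*\lambda(\lambda-1)^2\bar\eta_k\ge3.5\,\lambda\bar\eta_k.$$

Then $\|d\|=D(1+O(\sigma))$. Comparing (7) with the same identity for the model (21), and using $\alpha\le\bar\eta_k^2$, we find

$$-g_k^\top d=3\lambda\alpha+\bar\eta_kD+O(\sigma\alpha)\le\big(\tfrac18+\tfrac17+O(\sigma)\big)D^2.$$

For small $\sigma$, strong convexity gives

$$f(x_k+d)-f(x_k)\ge g_k^\top d+\tfrac12(1-C\sigma)\|d\|^2>0.$$

This contradicts (4). The method thus follows the trajectory of Step 2, whose limit is not stationary. □

## 6 Cost of the method

Any finite part of either example can be reproduced by a smooth function.

**Lemma 6.1.** Let $f\in\mathcal F(m_f,L_f)$, let $X$ be finite, and let $0<\epsilon<m_f$. Some $C^\infty$ function in $\mathcal F(m_f-\epsilon,L_f+\epsilon)$ has the same values and gradients as $f$ on $X$.

*Proof.* Mollification preserves the class and approximates the values and gradients on $X$ arbitrarily well. Correct the errors with affine functions multiplied by fixed disjoint cutoffs. The Hessians of these corrections tend to zero with the errors. □

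Fix $n,m_f,L_f,H_0$ and the backtracking parameters. Let $N(\epsilon)$ be the supremum, over all $x_0$ and all $C^\infty$ functions in $\mathcal F(m_f,L_f)$, of the number of M5–BFGS iterations needed to reduce $f-f^*$ by the factor $\epsilon$.

**Corollary 6.2 (Iteration bounds).**

(a) If $\kappa<\kappa_*$, then $N(\epsilon)=O(\log^5(1/\epsilon))$ for every $H_0$.

(b) If $\kappa>1$ and $n\ge2$, then $N(\epsilon)=\Omega(\log^5(1/\epsilon))$ for some $H_0$.

(c) If $\kappa>\kappa_*$, $n\ge3$, $\beta\le\frac12$ and $c_d\le1$, then $N(\epsilon)=\infty$ for some $H_0$ and all small $\epsilon$.

*Proof.* Part (a) follows from Theorem 3.6. For (b) and (c), use Theorems 4.1(a) and 5.1. Rescale $f$ and $H_0$ so that the curvature bounds lie strictly between $m_f$ and $L_f$, and add decoupled quadratic coordinates if needed. Then apply Lemma 6.1 to the minimizer and to all points evaluated in any given number of iterations, including rejected trials. □

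We now return to M5–LBFGS itself [7, Algorithm 2], with $\varepsilon_{\rm tol}=0$ and $J_{\max}=\infty$ as in its convergence analysis. It applies the last $m$ stored pairs to $\gamma_kI$, where $\gamma_0=1/\|g_0\|$ and afterwards $\gamma_k=s^\top r/r^\top r$ for the newest stored pair. A pair is stored if $s^\top r\ge\varepsilon_{\rm curv}\|s\|^2$.

**Corollary 6.3 (Dependence on the memory size).** Fix $c_1,c_d,\beta$ as in Section 2.1 and let $\varepsilon_{\rm curv}\le\frac12$. There are $m_f,L_f,C$, independent of $m$, with the following properties in $\mathbb R^2$.

(a) With $m=\infty$, M5–LBFGS fails to converge R-linearly for some $C^2$ function in $\mathcal F(m_f,L_f)$ and some $x_0$.

(b) For each finite $m\ge1$, there are a $C^\infty$ function in $\mathcal F(m_f,L_f)$ and a point $x_0$ for which the bound $f(x_k)-f^*\le\theta^k(f(x_0)-f^*)$, for all $k$, requires $1-\theta\le Cm^{-4/5}$.

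*Proof.* In Section 4, substitute $x=P\tilde x$, where $P$ has columns $p_0$ and $\sqrt{K_0}\,e_2$. The initial matrix becomes $I$, the gradients remain $(t_k,0)$, and the steps become

$$\tilde s_k=(t_{k+1}-t_k)\big(1,(\pi_{k+1}-\pi_0)/\sqrt{K_0}\big).$$

Hence every pair is stored and $\gamma_k=1$ for all $k$. Until its memory is full, M5–LBFGS therefore coincides with M5–BFGS.

Part (a) follows from Theorem 4.1(b) with $\omega_k=\log(k+2)$. For (b), apply Lemma 6.1 to the minimizer and the first $m$ iterations of Theorem 4.1(a). This gives $\theta^m\ge\exp(-Cm^{1/5})$. □

## 7 Discussion

The exponent $1/5$ comes from the number of stages, and its agreement with the local order five is incidental. The second and third stages each amplify a transverse error by $\alpha\|H_k\|$. Rejection can therefore occur once $\alpha^5\|H_k\|^4$ is large, and $\|H_k\|$ can grow like $k$.

The regularity in Theorem 4.1(b) cannot be raised much. Suppose that $f\in C^2$ and its Hessian is Hölder continuous at the minimizer $x^*$. Theorem 3.6 makes $\|r_k-\nabla^2f(x^*)s_k\|/\|s_k\|$ summable, which by [2, Theorem 3.2] keeps $H_k$ bounded. The proof of Theorem 3.6 then gives an R-linear rate. Corollary 6.2 shows that this rate cannot in general be controlled by $n$, $m_f$, $L_f$ and $H_0$ alone.

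Both examples start from an ill-conditioned $H_0$. A change of variables gives $H_0=I$, at the price of a larger fixed $\kappa$. The threshold $\kappa_*$ thus concerns guarantees that hold for every initial matrix, as the classical ones do. The examples also need very long runs and make no prediction about small memory sizes.

Our upper bound assumes a fixed initial matrix and curvature bounds on all of $\mathbb R^n$, whereas [7] imposes them only on a level set. Convergence without $C^2$ regularity remains undecided at $\kappa=\kappa_*$. We have also not determined the exact threshold for $n=2$, for $\beta>\frac12$ or for $c_d>1$.

## 8 Conclusions

Limiting the memory is essential to the R-linear guarantee for M5–LBFGS. With unlimited memory and a fixed initial matrix, the rate on $C^2$ strongly convex functions with Lipschitz gradient is $\exp(-ck^{1/5})$, and the exponent is optimal in the worst case. Without $C^2$ regularity, the same rate holds for $\kappa<(32+10\sqrt7)/27$. Above this value the method can fail to converge to the minimizer in dimension three, with the backtracking parameters used in [7].
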